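\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sco}{sco}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator*{\winf}{WInf}
\DeclareMathOperator*{\wsup}{WSup}
\DeclareMathOperator{\wmin}{WMin}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\L{\mathcal{L}}
\def\U{\mathcal{U}}
\def\V{\mathcal{V}}
\def\W{\mathcal{W}}
\def\Q{\mathcal{Q}}
\def\T{\mathcal{T}}
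\def\Hc{(\mathcal{H}_c)}
\def\G{(\mathcal{G})}

\begin{document}

\title{\large\bf Sectional convexity without convex data:\\
robust vector duality and the smoothness of the objective space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the robust vector problem
\[
\mathrm{(RVP)}\qquad \wmin\{F(x): x\in C,\ G_u(x)\in -S,\ \forall u\in\U\}
\]
with feasible set $A$, where the objective space $Y$ is locally convex and is ordered by a closed convex cone $K\ne Y$ with nonempty interior. For convex data, Dinh and Long recovered $\epi(F+I_A)^*$ from the conjugates of the Lagrangians by taking a sectionally convex hull and a closure.

We determine all pairs $(Y,K)$ for which this representation, with the hull taken along all directions of $\inte K$, needs no convexity. Consider the problems in which $C$ is weakly compact, the positive scalarizations of the data are finite and weakly lower semicontinuous on $C$, and $F$ is bounded below on $C$. The representation holds for all of them if and only if, for the order-unit seminorm, $K$ is not well-based or $Y$ has no equivalent $2$-uniformly smooth seminorm. In the remaining spaces, which include all finite-dimensional ones, it fails already for one real variable and affine constraints. For example, it holds in $C[0,1]$ and $\ell_\infty$, and for the cone $\{t\ge\|v\|_p\}$ in $\R\times\ell_p$, $1\le p<\infty$, it holds exactly when $p<2$.

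The proof rests on a pathwise form of Pisier's renorming theorem for the exponent $2$. Under the above assumptions on the data and on $(Y,K)$, we obtain nonconvex robust Farkas lemmas and show that stable robust strong duality is equivalent to closedness and sectional convexity of the qualifying set.
\end{abstract}

\section{Introduction}

Throughout, $X,Y,Z$ are real locally convex Hausdorff spaces, $K\subsetneq Y$ is a closed convex cone with $\inte K\neq\emptyset$, and $S\subset Z$ is a closed convex cone. Their positive dual cones are $K^+$ and $S^+$. Given a nonempty uncertainty set $\U$, proper mappings $F\colon X\to Y\cup\{+\infty_Y\}$ and $G_u\colon X\to Z\cup\{+\infty_Z\}$, and a set $C\subset X$, we deal with the problem
\[
\mathrm{(RVP)}\qquad \wmin\{F(x): x\in C,\ G_u(x)\in -S,\ \forall u\in\U\}.
\]
We put $A_u:=C\cap G_u^{-1}(-S)$ and assume that the feasible set $A:=\bigcap_{u}A_u$ is nonempty.

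For scalar convex programs, robust strong duality is governed by the closedness and convexity of a union of epigraphs of conjugate functions \cite{JL}. The vector theory was developed in \cite{DGLM,DL18,DGLL}. There the epigraphs of conjugates are usually not convex, but Dinh and Long \cite{DL} found that they are \emph{$k$-sectionally convex} for each $k\in K\setminus\{0\}$. For closed convex data they proved that
\begin{equation}\label{eq:DL}
\epi(F+I_A)^*=\cl(\sco_k\A_k)\qquad(k\in\inte K).
\end{equation}
Here $\A_k$ collects the inequalities that are certified by one scenario and one scalar multiplier, and $\sco_k$ is the $k$-sectionally convex hull. Their Farkas lemmas and duality principles in the convex setting follow from \eqref{eq:DL}. Further representations for convex data appear in \cite{DL21a,DL21b}. For nonconvex data, \cite{DGLM,DL18,DL} show that stable strong duality is equivalent to equality between $\epi(F+I_A)^*$ and a qualifying set, but do not express the first set through the second. Another approach to nonconvex problems gives up linear multipliers; see \cite{GM} for a recent result.

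The sectional convexity of $\epi(F+I_A)^*$ does not depend on convexity of the data, and it holds in all directions at once. So let $\sco_K\A_k$ be the smallest set that contains $\A_k$ and is $w$-sectionally convex for every $w\in\inte K$. We ask whether
\begin{equation}\label{eq:main}
\epi(F+I_A)^*=\cl(\sco_K\A_k)
\end{equation}
holds when convexity is replaced by the following hypothesis.

\medskip
\begin{tabular}{l|p{0.78\textwidth}}
$\Hc$ & $C$ is weakly compact; $F$ and all $G_u$ are finite on $C$; the functions $y^*\circ F$ and $z^*\circ G_u$ are weakly lsc on $C$ for all $y^*\in K^+$, $z^*\in S^+$, $u\in\U$; and $F(C)\subset y_0+K$ for some $y_0\in Y$.
\end{tabular}
\medskip

For $Y=\R$ the answer is no, since nonconvex programs have duality gaps. Our main result, Theorem \ref{thm:class}, answers the question for every ordered space. \emph{Formula \eqref{eq:main} holds for all problems satisfying $\Hc$ if and only if, for the order-unit seminorm, $K$ is not well-based or $Y$ has no equivalent $2$-uniformly smooth seminorm.} In such spaces the principle of \cite{DL}, that stable robust strong duality amounts to closedness and sectional convexity, is valid under $\Hc$ alone. These spaces are all infinite-dimensional. They include $C[0,1]$, $\ell_\infty$ and $L_\infty[0,1]$ with their usual orders.

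The smoothness condition enters because repeated sectional convexification produces dyadic martingales. This link is familiar from biconvexity and directional convexity \cite{AH,Bu,MP}. In a space with no $2$-uniformly smooth renorming, Pisier's theorem \cite{Pi} gives martingales that have small quadratic variation and are large in mean square. To reach a point of a hull we need martingales that are large on \emph{every} path. Theorem \ref{thm:path} provides them; we have not found this statement in the literature. For non-adaptive signs the corresponding passage from the mean to the minimum is false, as Talagrand's space of infratype $2$ without type $2$ shows \cite{Ta}.

Section 2 fixes the notation. Section 3 contains the pathwise renorming theorem and the construction based on it. Section 4 proves both directions of the main result. Farkas lemmas and duality theorems are derived in Sections 5 and 6, and concrete spaces are treated in Section 7.

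\section{Preliminaries and notations}

Fix $k\in\inte K$. Let $\Sigma:=\{y^*\in K^+: y^*(k)=1\}$ and, for $y\in Y$,
\[
\varphi(y):=\min\{t\in\R: tk-y\in K\}=\max_{y^*\in\Sigma}y^*(y),\qquad
\|y\|:=\max_{y^*\in\Sigma}|y^*(y)|.
\]
The function $\varphi$ is the usual nonlinear scalarization \cite{GW}. It is continuous, sublinear and $K$-monotone, and
\[
\varphi(y+tk)=\varphi(y)+t,\qquad \varphi(y)<0\iff y\in-\inte K .
\]
The \emph{order-unit seminorm} $\|\cdot\|$ is continuous and coincides with $\varphi$ on $K$. Another choice of $k$ gives an equivalent seminorm. If $Y$ is normed and $K$ is normal, then $\|\cdot\|$ is equivalent to the given norm.

\begin{definition}
The cone $K$ is \emph{well-based} if there are $y^*\in\Sigma$ and $c>0$ such that $y^*(w)\ge c\|w\|$ for all $w\in K$. A seminormed space is \emph{$2$-smoothable} if it has an equivalent seminorm $|\cdot|$ such that, for some $\kappa>0$ and all $a,b$,
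\begin{equation}\label{eq:smooth}
|a+b|^2+|a-b|^2\le 2|a|^2+2\kappa|b|^2 .
\end{equation}
\end{definition}

Our condition on the objective space, which does not depend on $k$, is:

\medskip
\begin{tabular}{l|l}
$\G$ & $K$ is not well-based, or $(Y,\|\cdot\|)$ is not $2$-smoothable.
\end{tabular}
\medskip

We use three standard facts.
\begin{itemize}
\item[(F1)] A norm satisfies \eqref{eq:smooth} for some $\kappa$ if and only if there is $c>0$ such that its dual norm $N$ satisfies $N(f)\le 1-cN(g)^2$ whenever $N(f+g)=N(f-g)=1$. A Banach space with such a norm is reflexive. See \cite{Li,BCL}.
\item[(F2)] A continuous convex function on a reflexive Banach space is Fr\'echet differentiable on a dense set \cite{Ph}.
\item[(F3)] If a seminormed space $E$ is not $2$-smoothable and $f_1,\dots,f_n$ are bounded linear functionals on $E$, then $E_0=\bigcap_i\ker f_i$ is not $2$-smoothable.
\end{itemize}
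For (F3), let $\pi$ be a bounded projection onto $E_0$. If $|\cdot|$ were an equivalent seminorm on $E_0$ satisfying \eqref{eq:smooth}, then $(|\pi x|^2+\sum_if_i(x)^2)^{1/2}$ would be one on $E$.

The weak supremum and weak infimum of a nonempty set $M\subset Y$ are
\begin{equation}\label{eq:wsup}
\wsup M=\bd(M-\inte K),\qquad \winf M=\bd(M+\inte K),
\end{equation}
provided the set in brackets is not $Y$. Otherwise they are $\{+\infty_Y\}$ and $\{-\infty_Y\}$, respectively. Their intersections with $M$ are the weak maximum and weak minimum. The conjugate of $F$ is $F^*(L)=\wsup\{L(x)-F(x):x\in X\}$, and $\epi F^*=\{(L,y):y\in F^*(L)+K\}$. The space $\L(X,Y)$ of continuous linear mappings carries the topology of pointwise convergence. The indicator $I_D$ equals $0$ on $D$ and $+\infty_Y$ elsewhere.

\emph{We identify $(L,y)\in\L(X,Y)\times Y$ with the affine mapping $W(x)=y-L(x)$.} If $F$ is finite on $D\neq\emptyset$, then by \cite[Section 2]{DL},
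\begin{equation}\label{eq:epi}
W\in\epi(F+I_D)^*\iff \varphi(F(x)+W(x))\ge0\quad\forall x\in D.
\end{equation}
In particular, this set is closed.

An operator $T\in\L(Z,Y)$ belongs to $\L_+(S,K)$ if $T(S)\subset K$, and to $\L^w_+(S,K)$ if $T(S)\cap(-\inte K)=\emptyset$. For data that are finite on $C$, the three \emph{qualifying sets} of \cite{DL} are described as follows (see \cite[Section 5]{DL}).
\begin{itemize}
\item $W\in\A_k$ if there is $(z^*,u)\in S^+\times\U$ such that
\[
\varphi(F(x)+W(x))+z^*(G_u(x))\ge0\quad\forall x\in C.
\]
\item $W\in\A$ if there is $(T,u)\in\L_+(S,K)\times\U$ such that
\[
\varphi\big(F(x)+W(x)+T(G_u(x))\big)\ge0\quad\forall x\in C.
\]
\item $W\in\B$ if there is $(T,u)\in\L^w_+(S,K)\times\U$ such that
\[
\varphi\big(F(x)+W(x)+T(G_u(x)+s)\big)\ge0\quad\forall (x,s)\in C\times S.
\]
\end{itemize}
As in the proof of \cite[Proposition 4.1]{DL},
\begin{equation}\label{eq:chain}
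\A_k\subset\A\subset\B\subset\bigcup_{u\in\U}\epi(F+I_{A_u})^*\subset\epi(F+I_A)^* .
\end{equation}
For the third inclusion, take $s=-G_u(x)$ when $x\in A_u$.

\section{Basic tools: sectional convexity, trees and smoothness}

\subsection{The $K$-sectionally convex hull}

Let $w\in Y\setminus\{0\}$. Following \cite{DL}, a set $\Q\subset\L(X,Y)\times Y$ is \emph{$w$-sectionally convex} if it contains the segment $[W,W']$ whenever $W,W'\in\Q$ and $W'-W=\ell(\cdot)w$ for a continuous affine function $\ell\colon X\to\R$. The corresponding hull is $\sco_w\Q$.

\begin{definition}
A set is \emph{$K$-sectionally convex} if it is $w$-sectionally convex for all $w\in\inte K$. The smallest such set containing $\Q$ is denoted by $\sco_K\Q$.
\end{definition}

The set \eqref{eq:epi} is $K$-sectionally convex \cite[Proposition 3.3]{DL}, because $t\mapsto\varphi(a+tw)$ is monotone for $w\in K$. Hence
\begin{equation}\label{eq:easy}
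\cl(\sco_K\A_k)\subset\cl(\sco_K\A)\subset\cl(\sco_K\B)\subset\epi(F+I_A)^*.
\end{equation}
For closed convex data these are equalities, by \eqref{eq:DL}. For nonconvex data, one fixed direction does not suffice in any space.

\begin{example}
Let $X=Z=\R$, $S=\R_+$, $C=[-2,2]$, $G_\pm(x)=\pm x-1$ and $F(x)=-(|x|-1)_+k$, where $t_+=\max\{t,0\}$. Then $0\in\epi(F+I_A)^*$. Suppose that $W\in\sco_k\B$ and $\|W(x)\|\le1/4$ on $C$. By \cite[Proposition 3.1]{DL}, there are mappings $W+\ell_i(\cdot)k\in\B$ such that a convex combination of the $\ell_i$ is zero. By \eqref{eq:chain}, each $\ell_i$ is at least $(|x|-1)_+-1/4$ on $[-2,1]$ or on $[-1,2]$. So $\ell_i(0)\ge1/3-1/4>0$ for all $i$, which is impossible. Thus $0\notin\cl(\sco_k\B)$.
\end{example}

We produce points of $\sco_K\Q$ by means of finite trees. A \emph{tree with root $r$} in a vector space is defined recursively. It is either the single node $r$, which is then its only leaf, or it consists of an \emph{increment} $d$ and two trees with roots $r+d$ and $r-d$, whose leaves are its leaves.

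A \emph{$K$-tree} is a tree of continuous affine mappings $X\to Y$ whose increments have the form $\ell(\cdot)w$, with $\ell$ continuous affine and $w\in\inte K$. Both $\ell$ and $w$ may vary from node to node. By induction,
\begin{equation}\label{eq:tree}
\text{if all leaves of a $K$-tree lie in $\Q$, then its root lies in $\sco_K\Q$.}
\end{equation}

\subsection{A pathwise characterization of $2$-smoothable spaces}

The \emph{cost} of a tree in a seminormed space is the maximum of $\sum_i\|d_i\|^2$ over all paths from the root to a leaf, where the $d_i$ are the increments along the path.

\begin{theorem}\label{thm:path}
For a seminormed space $E$, the following statements are equivalent:
\begin{itemize}[nosep]
\item[\rm(i)] $E$ is not $2$-smoothable;
\item[\rm(ii)] for every $R>0$ there is a tree in $E$ with root $0$ and cost at most $1$, all of whose leaves $x$ satisfy $\|x\|>R$.
\end{itemize}
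In {\rm(ii)}, all increments can be taken to have positive seminorm.
\end{theorem}

\begin{proof}
If \eqref{eq:smooth} holds, then at a node $a$ with increment $d$ one of the two successors satisfies $|a\pm d|^2\le|a|^2+\kappa|d|^2$. Following these successors shows that (ii) fails.

For the converse we may assume that $E$ is normed. Indeed, we can pass to the quotient by $\{x:\|x\|=0\}$, discard zero increments, and lift the others. Suppose that (ii) fails. Then there is $M\ge1$ such that every tree with root $0$ and cost at most $1$ has a leaf of norm at most $M$. We construct an equivalent norm satisfying \eqref{eq:smooth}.

$\bullet$ \emph{Step 1. The norm.} For $t\in[0,1]$, let $D_t$ be the set of all $x\in E$ such that every tree with root $x$ and cost at most $t$ has a leaf of norm at most $2M$. The sets $D_t$ are symmetric and decrease as $t$ increases. Moreover,
\[
\{\|x\|\le M\}\subset D_t\subset\{\|x\|\le2M\}.
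\]
We also have
\begin{equation}\label{eq:dp}
x\in D_t,\ \|d\|^2\le t\quad\Longrightarrow\quad \{x+d,\,x-d\}\cap D_{t-\|d\|^2}\neq\emptyset .
\end{equation}
Otherwise we could join two trees rooted at $x\pm d$ into a tree with root $x$ and cost at most $t$, all of whose leaves have norm greater than $2M$.

The Minkowski functional of the convex hull of $\bigcup_te^{2t}D_t$ is an equivalent norm on $E$. Its dual norm is
\[
N(f)=\sup\{e^{2t}f(x):t\in[0,1],\ x\in D_t\},
\]
and $e^2M\|f\|\le N(f)\le2e^2M\|f\|$. The pairs $(t,x)$ with $t\le1/2$ contribute at most $2eM\|f\|$. Since $2e<e^2$, the supremum may be restricted to $t\ge1/2$.

$\bullet$ \emph{Step 2. An inequality for $N$.} Let $f,g\in E^*$, and let $d\in\ker f$ satisfy $\|d\|^2\le1/2$. Take $t\ge1/2$ and $x\in D_t$, and put $t'=t-\|d\|^2$. By \eqref{eq:dp}, $D_{t'}$ contains one of the points $x\pm d$. It also contains $x$. Call these two points $x_+$ and $x_-$, labelled so that $g(x_+)\ge g(x_-)$. Then
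\begin{align*}
N(f+g)+N(f-g)&\ge e^{2t'}\big[(f+g)(x_+)+(f-g)(x_-)\big]\\
&=e^{2t'}\big[2f(x)+|g(d)|\big]\\
&\ge2e^{-2\|d\|^2}e^{2t}f(x)+|g(d)|.
\end{align*}
Taking the supremum over $(t,x)$ gives
\begin{equation}\label{eq:N}
N(f+g)+N(f-g)\ge2e^{-2\|d\|^2}N(f)+|g(d)|.
\end{equation}

$\bullet$ \emph{Step 3. Uniform convexity of $N$.} Let $N(f\pm g)=1$, so that $N(f)\le1$ and $N(g)\le1$. If $N(f)<1/2$, then $1-N(f)\ge N(g)^2/2$. Assume from now on that $N(f)\ge1/2$.

Let $\gamma\le\|g\|\le1$ be the norm of the restriction of $g$ to $(\ker f,\|\cdot\|)$. By \eqref{eq:N}, $2(1-N(f))\ge|g(d)|-4\|d\|^2$. Letting $d$ run through the ball of radius $\gamma/8$ in $\ker f$, we get
\[
1-N(f)\ge\gamma^2/32 .
\]
By the Hahn--Banach theorem, $g=\alpha f+h$ with $\alpha\in\R$ and $\|h\|=\gamma$. Both numbers $|1\pm\alpha|N(f)$ lie within $N(h)$ of $1$. Their difference has absolute value $2\min\{|\alpha|,1\}N(f)$, so
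\[
\min\{|\alpha|,1\}\,N(f)\le N(h).
\]
If $|\alpha|\le1$, then $N(g)\le|\alpha|N(f)+N(h)\le2N(h)$. If $|\alpha|>1$, then $N(g)\le1\le2N(f)\le2N(h)$. In both cases $N(g)\le4e^2M\gamma$.

Thus $1-N(f)\ge cN(g)^2$ with $c>0$ depending only on $M$. By (F1), $E$ is $2$-smoothable.
\end{proof}

The directions of a $K$-tree lie in $K$. When $K$ is well-based, each increment therefore carries a scalar part of comparable size, and the sum of these parts has to stay bounded. On a line this is impossible, since on some path all the parts have the same sign. However, the affine functions of one variable form a plane, and in a plane each step can be taken orthogonal to the current position.

The next lemma combines this classical strategy from balancing games \cite{Sp} with Mazur's construction of almost orthogonal subspaces. We write $|\cdot|_2$ for the Euclidean norm.

\begin{lemma}\label{lem:plane}
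Let $E$ be a seminormed space that is not $2$-smoothable, and let $R>0$. There is a tree in $E\times E\times\R^2$ with root $0$ such that
\begin{itemize}[nosep]
\item[\rm(i)] each increment has the form $(\alpha_0v,\alpha_1v,\alpha)$ with $\|v\|=1$ and $\alpha=(\alpha_0,\alpha_1)\in\R^2$;
\item[\rm(ii)] each leaf $(v_0,v_1,\zeta)$ satisfies $|\zeta|_2\le2$ and $\max\{\|v_0\|,\|v_1\|\}>R$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\T_0$ be a tree given by Theorem \ref{thm:path} for the number $3R$, and let $E_0$ be the span of its increments. As $E_0$ is finite-dimensional, there are functionals $f_1,\dots,f_n$ on $E$, of norm at most $1$, with $\max_j|f_j(a)|\ge\|a\|/2$ for all $a\in E_0$. Put $E_1=\bigcap_j\ker f_j$. For $a\in E_0$ and $b\in E_1$ we have $\|a\|\le2\|a+b\|$, and hence
\begin{equation}\label{eq:mazur}
\max\{\|a\|,\|b\|\}\le3\|a+b\|.
\end{equation}
By (F3), Theorem \ref{thm:path} also gives a tree $\T_1$ in $E_1$ for the number $3R$.

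We build the new tree from its root. With each node $(v_0,v_1,\zeta)$ we keep a node $a_0$ of $\T_0$ and a node $a_1$ of $\T_1$, starting with the two roots. If $a_0$ or $a_1$ is a leaf, we stop.

Otherwise, choose $\omega=(\omega_0,\omega_1)$ orthogonal to $\zeta$ and $i\in\{0,1\}$ such that $\omega_i=1$ and $|\omega_{1-i}|\le1$. Let $d$ be the increment of $\T_i$ at $a_i$. The two successors are
\[
(v_0,v_1,\zeta)\pm(\omega_0d,\ \omega_1d,\ \|d\|\omega).
\]
For them we replace $a_i$ by $a_i\pm d$ and leave $a_{1-i}$ unchanged. Then (i) holds with $v=d/\|d\|$ and $\alpha=\|d\|\omega$. The process ends because $\T_0$ and $\T_1$ are finite.

By orthogonality, each step increases $|\zeta|_2^2$ by at most $2\|d\|^2$. Each of $\T_0,\T_1$ has cost at most $1$, so $|\zeta|_2^2\le4$ throughout. By induction, $v_0\in a_0+E_1$ and $v_1\in a_1+E_0$ at every node. At a leaf, one of the $a_i$ satisfies $\|a_i\|>3R$, and \eqref{eq:mazur} gives $\|v_i\|>R$.
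\end{proof}

\subsection{Cutting with $K$-trees}

The next proposition is the only place in the sufficiency proof where $\G$ is used. It splits the zero mapping into mappings that are very large on one side of the origin and almost invisible to finitely many prescribed functionals.

\begin{proposition}\label{prop:cut}
Assume $\G$. Let $P\subset\Sigma$ be finite and nonempty, $\delta\in\,]0,1]$ and $R>0$. There is a $K$-tree of affine mappings $\R\to Y$ with root $0$ such that every leaf $V$ has the following properties:
\begin{itemize}[nosep]
\item[\rm(i)] $|y^*(V(t))|\le\delta$ for all $y^*\in P$ and $t\in[-1,1]$;
\item[\rm(ii)] there are $\sigma\in\{-1,1\}$ and a finite set $P'\subset\Sigma$ such that $\max_{y^*\in P'}y^*(V(t))>R$ whenever $\sigma t\in[\delta,1]$.
\end{itemize}
\end{proposition}

\begin{proof}
By compactness of $[\delta,1]$, property (ii) follows once we find $\sigma$ such that $\varphi(V(t))>R$ whenever $\sigma t\in[\delta,1]$.

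$\bullet$ \emph{Case 1: $K$ is not well-based.} Apply this assumption to the average of the elements of $P$ and rescale. We obtain $w\in K$ with $\varphi(w)=\|w\|>R/\delta$ and $0\le y^*(w)<\delta$ for all $y^*\in P$. After adding a small multiple of $k$, we have $w\in\inte K$. The tree with the two leaves $V(t)=\sigma tw$, $\sigma=\pm1$, has the required properties.

$\bullet$ \emph{Case 2: $K$ is well-based.} Then $Y$ is not $2$-smoothable. Let $y_0^*\in\Sigma$ and $c\in\,]0,1]$ satisfy $y_0^*\ge c\|\cdot\|$ on $K$. Let $E$ be the intersection of the kernels of $y_0^*$ and of the elements of $P$.

For $v\in E$ we have $\varphi(v)\ge y_0^*(v)=0$ and $\varphi(v)k-v\in K$. Hence
$\varphi(v)=y_0^*(\varphi(v)k-v)\ge c(\|v\|-\varphi(v))$, and so
\begin{equation}\label{eq:phi}
\varphi(v)\ge\tfrac c2\|v\|\qquad(v\in E).
\end{equation}

Choose $\Gamma$ with $c\delta\Gamma/16>R+\delta$. By (F3), we can apply Lemma \ref{lem:plane} to $E$ and the number $\Gamma/\delta$. Transform the resulting tree by the linear map that sends $(v_0,v_1,\zeta)$ to
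\[
V(t)=\frac\delta4\Big[(\zeta_0+\zeta_1t)k+\frac12(v_0+tv_1)\Big].
\]
An increment becomes $\frac\delta4(\alpha_0+\alpha_1t)(k+v/2)$ with $\|v\|=1$. Since $\varphi(-k-v/2)\le-1/2$, we have $k+v/2\in\inte K$. So the result is a $K$-tree.

At a leaf, $|\zeta_0+\zeta_1t|\le4$ for $|t|\le1$. This gives (i), because $v_0,v_1\in E$. Together with \eqref{eq:phi}, it also gives
\[
\varphi(V(t))\ge-\delta+\frac{c\delta}{16}\|v_0+tv_1\|\qquad(|t|\le1).
\]
Suppose that $\|v_0+tv_1\|\le\Gamma$ both at a point of $[\delta,1]$ and at a point of $[-1,-\delta]$. Then $\|v_0\|\le\Gamma$ by convexity, and $\|v_1\|\le\Gamma/\delta$ by subtraction. This contradicts Lemma \ref{lem:plane}(ii). Hence $\varphi(V(t))>R$ throughout one of the two intervals.
\end{proof}

\section{Epigraphs of conjugate mappings for nonconvex data}

\subsection{The representation}

\begin{theorem}\label{thm:rep}
Assume $\G$ and $\Hc$. If $(L,y)\in\epi(F+I_A)^*$ and $\varepsilon>0$, then $(L,y+\varepsilon k)$ is the root of a $K$-tree with all leaves in $\A_k$. Consequently,
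\begin{equation}\label{eq:rep}
\epi(F+I_A)^*=\cl(\sco_K\A_k)=\cl(\sco_K\A)=\cl(\sco_K\B).
\end{equation}
\end{theorem}

\begin{proof}
Formula \eqref{eq:rep} follows from the first assertion by \eqref{eq:easy} and \eqref{eq:tree}. To prove the first assertion, put $W(x)=y+\varepsilon k-L(x)$.

$\bullet$ \emph{Step 1. Local certificates.} For each $x\in C$ there is $(y^*,z^*,u)\in\Sigma\times S^+\times\U$ such that
\[
y^*(F(x)+W(x))+z^*(G_u(x))>\varepsilon/2 .
\]
If $x\in A$, take $z^*=0$ and use \eqref{eq:epi}. If $x\notin A$, choose $u$ with $G_u(x)\notin-S$. Separation gives $z^*\in S^+$ with $z^*(G_u(x))>0$, and a large multiple of $z^*$ works with any given $y^*$.

By weak lower semicontinuity and weak compactness, $C$ has a cover by relatively weakly open sets $O_1,\dots,O_n$, with triples $(y_j^*,z_j^*,u_j)$, such that
\begin{equation}\label{eq:local}
y_j^*(F(x)+W(x))+z_j^*(G_{u_j}(x))>\varepsilon/2\qquad(x\in O_j).
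\end{equation}
The set $W(C)$ is bounded, $F(C)\subset y_0+K$, and each $z_j^*\circ G_{u_j}$ is bounded below on $C$. So there is $M>0$ such that
\begin{equation}\label{eq:lower}
y^*(F(x)+W(x))+z_j^*(G_{u_j}(x))\ge-M\qquad(x\in C,\ y^*\in\Sigma,\ j\le n).
\end{equation}

$\bullet$ \emph{Step 2. Cells.} Apply Lebesgue's covering lemma to $C$ with the weak uniformity. It gives $r\in\,]0,1]$ and $x_1^*,\dots,x_q^*\in X^*$ such that every subset of $C$ on which each $x_\nu^*$ oscillates by at most $r$ lies in some $O_j$. After rescaling, we may assume $|x_\nu^*|\le1/2$ on $C$.

Let $\ell_1,\dots,\ell_m$ be the functions $x_\nu^*-\beta$, where $\nu\le q$ and $\beta\in\frac r3\mathbb Z\cap[-\frac12,\frac12]$. Then $|\ell_i|\le1$ on $C$. Put $\delta=\min\{r/3,\varepsilon/(2m)\}$ and, for $\sigma\in\{-1,1\}^m$,
\[
C_\sigma:=\{x\in C:\sigma_i\ell_i(x)<\delta\ \text{ for all }i\}.
\]
If $x,x'\in C$ and $x_\nu^*(x')-x_\nu^*(x)>r$, then some $\ell_i$ satisfies $\ell_i(x)\le-\delta$ and $\ell_i(x')\ge\delta$. Such points cannot lie in the same $C_\sigma$. Hence each $C_\sigma$ is contained in some $O_j$.

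$\bullet$ \emph{Step 3. The tree.} Start with the root $W$ and the set $P_0=\{y_1^*,\dots,y_n^*\}$. We perform $m$ stages. Before stage $i$, each current leaf has the form $W+\sum_{l<i}V_l\circ\ell_l$ and carries a finite set $P_{i-1}\subset\Sigma$. For this leaf, apply Proposition \ref{prop:cut} with $P_{i-1}$, $\delta$ and
\[
R_i:=M+m\delta+\sum_{l<i}\max_{|t|\le1}\|V_l(t)\| .
\]
Compose the resulting tree with $\ell_i$, translate its root to the leaf, and attach it there. Each new leaf is obtained by adding a mapping $V_i\circ\ell_i$. It comes with a sign $\sigma_i$ and a set $P'$ from Proposition \ref{prop:cut}(ii), and we give it the set $P_i=P_{i-1}\cup P'$. After $m$ stages we have a $K$-tree with root $W$.

$\bullet$ \emph{Step 4. The leaves lie in $\A_k$.} Let $W'=W+\sum_{i\le m}V_i\circ\ell_i$ be a leaf, with signs $\sigma=(\sigma_i)$. Choose $j$ with $C_\sigma\subset O_j$. It suffices to show that for every $x\in C$ there is $y^*\in\Sigma$ with
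\begin{equation}\label{eq:leaf}
y^*(F(x)+W'(x))+z_j^*(G_{u_j}(x))\ge0 .
\end{equation}

If $x\in C_\sigma$, take $y^*=y_j^*$. This functional belongs to every $P_{i-1}$. By \eqref{eq:local} and Proposition \ref{prop:cut}(i), the left side of \eqref{eq:leaf} is at least $\varepsilon/2-m\delta\ge0$.

If $x\notin C_\sigma$, then $\sigma_i\ell_i(x)\in[\delta,1]$ for some $i$. Take $y^*\in P_i$ with $y^*(V_i(\ell_i(x)))>R_i$. For $l>i$ we have $y^*\in P_{l-1}$, so $y^*(V_l(\ell_l(x)))\ge-\delta$. By \eqref{eq:lower}, the left side of \eqref{eq:leaf} is at least
\[
-M-\sum_{l<i}\max_{|t|\le1}\|V_l(t)\|+R_i-m\delta=0 .
\]
Thus $W'\in\A_k$.
\end{proof}

\subsection{Necessity of condition $\G$}

When $\G$ fails, we first show that $\varphi$ is almost linear near finitely many points, with slopes whose average is uniformly positive on $K$.

\begin{lemma}\label{lem:flat}
Assume that $\G$ fails. There are $y_1^*,\dots,y_n^*\in\Sigma$, a convex combination $\bar y^*$ of them, and $c>0$ such that
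\begin{itemize}[nosep]
\item[\rm(i)] $\bar y^*(w)\ge c\|w\|$ for all $w\in K$;
\item[\rm(ii)] for all $\eta,r>0$ there are $b_1,\dots,b_n\in Y$ with $\varphi(b_j)=0$ and
\[
\varphi(b_j+v)\le y_j^*(v)+\eta\quad\text{whenever }\|v\|\le r.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\widehat Y$ be the completion of the normed quotient of $(Y,\|\cdot\|)$. It is reflexive by (F1). The function $\varphi$ extends continuously to $\widehat Y$, and $\Sigma$ is identified with $\partial\varphi(0)\subset\widehat Y^*$.

Let $\Sigma_0\subset\Sigma$ be the set of Fr\'echet derivatives of $\varphi$ on $\widehat Y$. At a point $a$ of differentiability we have $\varphi'(a)(a)=\varphi(a)$. By (F2), the support function of $\Sigma_0$ agrees with $\varphi$ on a dense set, and hence everywhere. By reflexivity and separation, $\Sigma$ is the norm-closed convex hull of $\Sigma_0$.

As $K$ is well-based, some $y_0^*\in\Sigma$ satisfies $y_0^*\ge2c\|\cdot\|$ on $K$, with $c>0$. Choose a convex combination $\bar y^*$ of derivatives $y_j^*=\varphi'(a_j)$ with $\|\bar y^*-y_0^*\|\le c$. This gives (i).

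Fr\'echet differentiability and positive homogeneity imply that, for large $t$,
\[
\varphi(ta_j+v)-\varphi(ta_j)\le y_j^*(v)+\eta/2\qquad(\|v\|\le r).
\]
Choose $b_j'\in Y$ whose image in $\widehat Y$ is within $\eta/4$ of $ta_j$. Then $b_j=b_j'-\varphi(b_j')k$ satisfies (ii).
\end{proof}

The obstruction in the next proof is a function that is concave along the admissible directions, in the spirit of Burkholder's method \cite{Bu}.

\begin{theorem}\label{thm:neg}
Assume that $\G$ fails, and let $X=Z=\R$, $S=\R_+$ and $A=[-1,1]$. There are a continuous mapping $F\colon\R\to Y$, with values in a finite-dimensional subspace, and a closed $K$-sectionally convex set $\mathcal E$ such that
\[
0\in\epi(F+I_A)^*\setminus\mathcal E
\]
and the following hold:
\begin{itemize}[nosep]
\item[\rm(i)] $\B\subset\mathcal E$ for the problem with $C=[-2,2]$ and the two scenarios $G_\pm(x)=\pm x-1$;
\item[\rm(ii)] $\A\subset\mathcal E$ for the problem with $C=[-1,2]$ and the single scenario $G(x)=x-1$.
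\end{itemize}
Both problems have feasible set $A$ and satisfy $\Hc$.
\end{theorem}

\begin{proof}
$\bullet$ \emph{Step 1. The objective.} Take $y_j^*$, $\bar y^*$ and $c$ from Lemma \ref{lem:flat}. Let $|\cdot|\ge\|\cdot\|$ be an equivalent seminorm on $Y$ satisfying \eqref{eq:smooth}. By Lemma \ref{lem:flat}(i), there is $\mu\ge1$ such that
\begin{equation}\label{eq:mu}
\kappa|w|^2\le\mu\,\bar y^*(w)^2\qquad(w\in K\cup(-K)).
\end{equation}
Put $\eta=1/(16\mu)$, $\theta=2/c$ and $r=1+\theta$, and take the points $b_j$ from Lemma \ref{lem:flat}(ii).

Let $x_j=1-j\eta/n$ for $j=1,\dots,n$. Let $F_0\colon\R\to\operatorname{span}\{b_1,\dots,b_n\}$ be continuous and piecewise affine, with $F_0(x_j)=F_0(-x_j)=b_j$. Define
\[
F(x):=F_0(x)-\big[\varphi(F_0(x))+(2+\theta)(|x|-1)_+\big]k .
\]
Then $F(\pm x_j)=b_j$, $\varphi\circ F=0$ on $A$, and $\varphi(F(\pm2))=-2-\theta$. In particular, $0\in\epi(F+I_A)^*$.

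$\bullet$ \emph{Step 2. A sectionally concave function.} For $y\in Y$ and an affine mapping $W\colon\R\to Y$, put
\begin{gather*}
g(y):=|y|^2+\mu\,\bar y^*(y)\big(1-\bar y^*(y)\big),\\
\Phi(W):=g(W(1))+g(W(-1)),\qquad \rho(W):=|W(1)|^2+|W(-1)|^2 .
\end{gather*}
These functions are continuous. By \eqref{eq:smooth} and \eqref{eq:mu}, $g(y+w)+g(y-w)\le2g(y)$ for all $w\in K\cup(-K)$. Hence $\Phi$ is concave on every line with direction $\ell(\cdot)w$, where $\ell$ is affine and $w\in K$.

If $\rho(W)\le1$, then $\|W(x)\|\le1$ on $[-1,1]$, the slope of $W$ has seminorm $\|\cdot\|$ at most $1$, and $\|W(\pm2)\|\le2$. If in addition $W\in\epi(F+I_A)^*$, then
\[
0\le\varphi(b_j+W(\pm x_j))\le y_j^*(W(\pm x_j))+\eta\le y_j^*(W(\pm1))+2\eta .
\]
Taking the convex combination, we see that both numbers $\bar y^*(W(\pm1))$ lie in $[-2\eta,1]$. On this interval $t(1-t)\ge-4\eta$, so $\Phi(W)\ge\rho(W)-8\mu\eta=\rho(W)-1/2$. In particular,
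\begin{equation}\label{eq:barrier}
W\in\epi(F+I_A)^*,\ \ \rho(W)=1\quad\Longrightarrow\quad\Phi(W)\ge1/2 .
\end{equation}

$\bullet$ \emph{Step 3. The set $\mathcal E$.} Let
\[
\mathcal O:=\{W:\rho(W)<1,\ \Phi(W)<1/2\},\qquad \mathcal E:=\epi(F+I_A)^*\setminus\mathcal O .
\]
The set $\mathcal O$ is open and contains $0$. So $\mathcal E$ is closed and $0\notin\mathcal E$.

Consider a segment with endpoints in $\mathcal E$ and direction $\ell(\cdot)w$, where $w\in\inte K$. It lies in $\epi(F+I_A)^*$. Suppose that it contains a point $W\in\mathcal O$. By concavity, $\Phi\le\Phi(W)<1/2$ on the whole subsegment from $W$ to one of the two endpoints. By \eqref{eq:barrier}, $\rho$ never equals $1$ on this subsegment, so $\rho<1$ there by continuity. That endpoint then lies in $\mathcal O$, a contradiction. Thus $\mathcal E$ is $K$-sectionally convex.

$\bullet$ \emph{Step 4. The qualifying sets.} By \eqref{eq:chain}, it is enough to show that a mapping $W$ with $\rho(W)<1$ lies in neither of the two qualifying sets. For such $W$,
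\begin{equation}\label{eq:viol}
\varphi(F(\pm2)+W(\pm2))\le-\theta<0 .
\end{equation}
In (i), each $A_u$ contains one of the points $\pm2$. Hence $W\notin\B$ by \eqref{eq:chain}.

In (ii), suppose that $W\in\A$. A positive operator $\R\to Y$ has the form $z\mapsto zw$ with $w\in K$. So there is $w\in K$ with
\[
\varphi\big(F(x)+W(x)+(x-1)w\big)\ge0\qquad(-1\le x\le2).
\]
At $x=2$, this and \eqref{eq:viol} give $\|w\|\ge\theta$. Put $w'=\theta w/\|w\|$. Then $(1+x_j)w-w'\in K$. Taking $x=-x_j$ and using the monotonicity of $\varphi$, we get
\[
0\le\varphi\big(b_j+W(-x_j)-w'\big)\le1-y_j^*(w')+\eta ,
\]
where the second inequality uses $\|W(-x_j)-w'\|\le r$. Hence $\bar y^*(w')\le1+\eta<2$. But $\bar y^*(w')\ge c\theta=2$, a contradiction.
\end{proof}

We can now state the main result.

\begin{theorem}[Characterization of the objective spaces]\label{thm:class}
For a pair $(Y,K)$, the following statements are equivalent:
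\begin{itemize}
\item[\rm(a)] Condition $\G$ holds.
\item[\rm(b)] The representation \eqref{eq:rep} holds for all $X,Z,S,\U$ and every problem {\rm(RVP)} satisfying $\Hc$.
\item[\rm(c)] Whenever $X=Z=\R$, $S=\R_+$, $C$ is a compact interval, $F\colon\R\to Y$ is continuous, and there are two scenarios with affine $G_u$, the set $\epi(F+I_A)^*$ is the smallest closed $K$-sectionally convex set containing $\B$.
\item[\rm(d)] Statement {\rm(c)} holds with one scenario in place of two and with $\A$ in place of $\B$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{thm:rep} gives (a)$\Rightarrow$(b). The problems in (c) and (d) satisfy $\Hc$, and a closed $K$-sectionally convex set containing $\Q$ contains $\cl(\sco_K\Q)$. So (b) implies (c) and (d). If (a) fails, then (c) and (d) both fail by Theorem \ref{thm:neg}.
\end{proof}

\section{Nonconvex robust vector Farkas-type results}

For $(L,y)\in\L(X,Y)\times Y$, consider the assertion
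\begin{itemize}
\item[$(\alpha)$] $x\in C$ and $G_u(x)\in-S$ for all $u\in\U$ $\ \Longrightarrow\ $ $F(x)-L(x)+y\notin-\inte K$.
\end{itemize}
By \eqref{eq:epi}, it says that $(L,y)\in\epi(F+I_A)^*$.

\begin{theorem}[Asymptotic nonconvex Farkas lemma]\label{thm:farkas}
Assume $\G$ and $\Hc$. Then $(\alpha)$ is equivalent to the following assertion:
\begin{itemize}
\item[$(\beta)$] For every $\varepsilon>0$ there is a $K$-tree with root $(L,y+\varepsilon k)$ such that each leaf $(L',y')$ admits $(z^*,u)\in S^+\times\U$ with
\[
F(x)+z^*(G_u(x))k-L'(x)+y'\notin-\inte K\qquad\forall x\in C.
\]
\end{itemize}
If $\G$ fails, there is a problem satisfying $\Hc$ for which $(\alpha)$ holds at $(0,0)$ and $(\beta)$ does not.
\end{theorem}

\begin{proof}
By \eqref{eq:tree}, $(\beta)$ implies $(L,y)\in\cl(\sco_K\A_k)$, and then $(\alpha)$ follows from \eqref{eq:easy}. The converse is Theorem \ref{thm:rep}. The last assertion follows from Theorem \ref{thm:neg}.
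\end{proof}

Let $\V\subset\L(X,Y)$ and $\W\subset Y$ be nonempty. Adapting the terminology of \cite{DL}, we call $\Q$ \emph{$K$-sectionally convex and closed regarding $\V\times\W$} if
\[
\cl(\sco_K\Q)\cap(\V\times\W)=\Q\cap(\V\times\W).
\]
The next result is the nonconvex counterpart of \cite[Theorems 5.3 and 5.5]{DL}. It tells when one scenario and one multiplier suffice.

\begin{theorem}[Principle of the stable nonconvex Farkas lemma]\label{thm:fprinciple}
Assume $\G$ and $\Hc$, and let $\Q$ be one of $\A_k$, $\A$, $\B$. The following statements are equivalent:
\begin{itemize}[nosep]
\item[\rm(i)] $\Q$ is $K$-sectionally convex and closed regarding $\V\times\W$;
\item[\rm(ii)] for every $(L,y)\in\V\times\W$, assertion $(\alpha)$ holds if and only if $(L,y)\in\Q$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:rep}, both statements say that $\Q$ and $\epi(F+I_A)^*$ have the same intersection with $\V\times\W$.
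\end{proof}

\section{Duality for nonconvex robust vector problems}

\subsection{Lagrange duality}

For $L\in\L(X,Y)$, let $(\mathrm{RVP}^L)$ be the problem (RVP) with objective $F-L$. The three Lagrangian dual problems in \cite{DL18,DL} correspond to the three qualifying sets:
\begin{align*}
(\mathrm D^L_{\A_k})\quad&\wsup_{(z^*,u)\in S^+\times\U}\ \winf_{x\in C}\ \big[F(x)-L(x)+z^*(G_u(x))k\big],\\
(\mathrm D^L_{\A})\quad&\wsup_{(T,u)\in\L_+(S,K)\times\U}\ \winf_{x\in C}\ \big[F(x)-L(x)+T(G_u(x))\big],\\
(\mathrm D^L_{\B})\quad&\wsup_{(T,u)\in\L^w_+(S,K)\times\U}\ \winf_{(x,s)\in C\times S}\ \big[F(x)-L(x)+T(G_u(x)+s)\big].
\end{align*}
\emph{Robust strong $\V$-stable duality} for $\Q$ means that, for every $L\in\V$, the weak maximum of $(\mathrm D^L_\Q)$ equals the weak infimum of $(\mathrm{RVP}^L)$.

\begin{theorem}[Principle of nonconvex robust strong duality]\label{thm:dprinciple}
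Assume $\G$ and $\Hc$, and let $\Q$ be one of $\A_k$, $\A$, $\B$. The following statements are equivalent:
\begin{itemize}[nosep]
\item[\rm(i)] $\Q$ is $K$-sectionally convex and closed regarding $\V\times Y$;
\item[\rm(ii)] robust strong $\V$-stable duality holds for $\Q$.
\end{itemize}
In particular, strong duality holds for all linear perturbations if and only if $\Q$ is closed and $K$-sectionally convex.
\end{theorem}

\begin{proof}
By \cite[Theorems 6.1 and 6.5]{DL}, which assume no convexity, (ii) is equivalent to
$\epi(F+I_A)^*\cap(\V\times Y)=\Q\cap(\V\times Y)$. Now use \eqref{eq:rep}.
\end{proof}

\begin{remark}
Condition $\G$ is necessary for the representation. We do not claim that it is necessary for the principles in Theorems \ref{thm:fprinciple} and \ref{thm:dprinciple}.
\end{remark}

\subsection{Duality via the sectionally convex hull}

If the Lagrangian lower bounds are combined by sectional convexity, no qualification condition is needed. Put
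\[
\Delta_L:=\{v\in Y:(L,-v)\in\sco_K\A_k\}.
\]

\begin{theorem}[Zero duality gap]\label{thm:gap}
The equality
\[
\winf\,(F-L)(A)=\wsup\Delta_L
\]
holds for all problems satisfying $\Hc$ and all $L\in\L(X,Y)$ if and only if $\G$ holds.
\end{theorem}

\begin{proof}
Let $D=Y\setminus((F-L)(A)+\inte K)$. By \eqref{eq:epi}, $v\in D$ if and only if $(L,-v)\in\epi(F+I_A)^*$. By $\Hc$ and $A\ne\emptyset$, we have $\emptyset\neq D\neq Y$. The set $D$ is closed and $D-K\subset D$. Hence $D-\inte K=\inte D$, and this set is dense in $D$.

Assume $\G$. By Theorem \ref{thm:rep}, $D-\varepsilon k\subset\Delta_L\subset D$ for all $\varepsilon>0$. So $\Delta_L-\inte K=\inte D$. By \eqref{eq:wsup}, both sides of the asserted equality are $\bd D$.

Assume that $\G$ fails, and take a problem from Theorem \ref{thm:neg} with $L=0$. Since $\varphi\circ F=0$ on $A$, we have $0\in\winf F(A)$. Suppose that $0\in\wsup\Delta_0$. Then $-\varepsilon k\in\Delta_0-K$ for every $\varepsilon>0$. The set $\A_k$ is stable under addition of $\{0\}\times K$. So is its hull, because $\sco_K$ commutes with translations. Hence $(0,\varepsilon k)\in\sco_K\A_k\subset\mathcal E$ for every $\varepsilon>0$. As $\mathcal E$ is closed and $0\notin\mathcal E$, this is a contradiction.
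\end{proof}

\section{Applications to concrete ordered spaces}

\begin{corollary}\label{cor:ex}
Consider the property that \eqref{eq:rep} holds for all problems satisfying $\Hc$.
\begin{itemize}
\item[\rm(i)] It holds for $Y=C(\Omega)$ with the pointwise order, where $\Omega$ is an infinite compact Hausdorff space. This covers $\ell_\infty$ and $L_\infty[0,1]$. It also holds for the bounded self-adjoint operators on an infinite-dimensional Hilbert space, with the semidefinite order.
\item[\rm(ii)] Let $E$ be a normed space, $Y=\R\times E$ and $K=\{(t,v):t\ge\|v\|_E\}$. The property holds if and only if $E$ is not $2$-smoothable. For $E=\ell_p$ or $E=L_p[0,1]$, $1\le p<\infty$, this means $p<2$.
\item[\rm(iii)] It fails whenever $Y$ is finite-dimensional.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:class}, we only have to check $\G$.

(i) Let $k$ be the unit. For every $n$ there are $w_1,\dots,w_n\in K$ of norm $1$ with $k-\sum_iw_i\in K$. One can take disjointly supported functions or mutually orthogonal projections. An inequality $y^*\ge c\|\cdot\|$ on $K$, with $y^*\in\Sigma$, would give $1\ge cn$ for all $n$. So $K$ is not well-based.

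(ii) For $k=(1,0)$ the order-unit norm is $|t|+\|v\|_E$, which is at most $2t$ on $K$. So $K$ is well-based, and $Y$ is $2$-smoothable exactly when $E$ is. For $2\le p<\infty$, the $p$-norm satisfies \eqref{eq:smooth} with $\kappa=p-1$ \cite{BCL}. For $p<2$, take disjointly supported unit vectors $e_1,\dots,e_n$. The tree with root $0$ and increment $n^{-1/2}e_i$ at level $i$ has cost $1$, and all its leaves have norm $n^{1/p-1/2}$. By Theorem \ref{thm:path}, $E$ is not $2$-smoothable.

(iii) Modulo $K\cap(-K)$, the cone has a compact base and $\|\cdot\|$ is equivalent to a Euclidean norm.
\end{proof}

Since the trees are finite, the threshold $p=2$ also appears in finite dimensions, as the dimension grows. Let $1\le p<\infty$. Order $Y_m=\R\times\R^m$ by the $p$-order cone $K_m=\{(t,v):t\ge\|v\|_p\}$, take $k=(1,0)$, and embed $Y_m$ in $Y_{m+1}$ by appending a zero. A problem with objective space $Y_{m_0}$ can be read in any $Y_m$ with $m\ge m_0$, and its weakly minimal solutions stay the same. Let $\mathcal S_m$ be the hull $\sco_{K_m}\A_k$ computed in $Y_m$.

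\begin{corollary}
\begin{itemize}
\item[\rm(i)] Let $p<2$, and let a problem with objective space $Y_{m_0}$ satisfy $\Hc$. If $(L,y)\in\epi(F+I_A)^*$ and $\varepsilon>0$, then $(L,y+\varepsilon k)\in\mathcal S_m$ for all sufficiently large $m$.
\item[\rm(ii)] Let $p\ge2$. There are $m_0$, a problem with objective space $Y_{m_0}$ satisfying $\Hc$, and $\varepsilon>0$ such that $(0,0)\in\epi(F+I_A)^*$, while $(0,\varepsilon k)\notin\mathcal S_m$ for every $m\ge m_0$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $Y=\bigcup_mY_m$, with the norm $|t|+\|v\|_p$ and the cone $K=\bigcup_mK_m$. Then $Y_m\cap\inte K=\inte K_m$. As in Corollary \ref{cor:ex}(ii), $\G$ holds exactly when $p<2$.

If $p<2$, the tree given by Theorem \ref{thm:rep} uses finitely many directions. It is therefore a $K_m$-tree for all large $m$, which proves (i).

If $p\ge2$, the mapping $F$ of Theorem \ref{thm:neg} takes its values in some $Y_{m_0}$. Every $\mathcal S_m$ lies in the closed set $\mathcal E$, which does not contain $0$. This proves (ii).
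\end{proof}

\end{document}
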